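# A Universal Finsler Damper for Slow Workspace Guidance of Optimization Fabrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic fabrics follow a global path to escape local minima. That path is usually given in the workspace, which has fewer dimensions than the robot has joints. We show that, after one change to the fabric, slow guidance of this kind can steer all joints. For $n\ge m\ge2$ and $0<\delta\le 1/2$, we construct one direction-dependent (Finsler) damper, within $\delta$ of the isotropic one, that serves every robot with $n$ joints in every static environment. With it, any collision-free joint path on which the task Jacobian has rank at least $m$ is followed to any tolerance under a suitable task-space reference. Damping and stiffness must be large enough, unless avoidance is purely geometric. Up to the norm of the Jacobian, the reference is longer than the joint path by a factor $O\big((n\log n)^{1/2+1/(m-1)}/\delta\big)$ for fixed $m$, whatever the tolerance. In the quasi-static limit we prove three converses. This factor is optimal up to the logarithm and the conditioning of the Jacobian. One task coordinate does not suffice for any Finsler damper. With any linear damper, seven or more joints and a three-dimensional task, following some segments within $\varepsilon$ takes a task path of length $\Omega(\varepsilon^{-2})$.

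## I. Introduction

Consider a manipulator that reaches into a shelf and is stopped because its elbow is on the wrong side of a post. A reactive motion generator stays in this local minimum. The usual remedy is to let it follow a global path. Spahn, Wisse and Alonso-Mora [1] made this possible for optimization fabrics by introducing moving reference trajectories. They guide robots with seven and ten degrees of freedom along workspace paths, and they leave the improvement of the global planning phase to future work.

It is not clear that a workspace path can do this job. It prescribes three numbers at each instant, while the obstruction may lie in the remaining degrees of freedom. We therefore ask how many dimensions a reference needs to produce every collision-free motion, and what is lost by using so few.

For slow motions, the answer depends on the damper. A linear damper maps the available task forces to a linear space of velocities, so other directions are reached only through higher-order effects. A Finsler damper maps them to a curved cone, whose convex hull can be the whole joint space. We show that one damper has this property for *all* planes of forces at once, with an almost optimal margin. Our contributions are the following.

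1. We construct a damper that does not depend on the kinematics, the task or the obstacles (Theorem IV.2).
2. We prove that, with this damper, a task of rank $m\ge2$ guides a fabric along any collision-free joint path in a static environment (Theorem IV.4). The gains must be large, unless the fabric is purely geometric. For $m=3$, the overhead in length and force is $O(n\log n/\delta)$ at every tolerance. No genericity or Lie bracket condition is needed.
3. For quasi-static motion, we prove a lower bound with the same exponent of $n$, even for dampers tailored to the robot (Theorem VI.2). In the same model, linear dampers have unbounded overhead on redundant robots (Theorem VI.3), and rank one is insufficient (Proposition VI.4).

The reference in Theorem IV.4 is computed from a joint path. The theorem thus describes what workspace guidance can express, and it does not make planning cheaper. Section V-B gives a randomized quasi-static version that needs no plan but has no time bound.

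## II. Related Work

### A. Fabrics and workspace guidance

Fabrics compose motion from second-order systems weighted by Finsler energies [2], [3]. Their stability theory admits velocity-dependent positive definite damping [4]. Low-dimensional targets are used to follow global paths [1] and as action spaces for learned policies [5]. Workspace information also guides planners in configuration space, where its incompleteness can cause local minima [6]. A complete planner based on a workspace decomposition was recently proposed for planar arms [7]. We know of no completeness theorem for the guidance of a general fabric through its task.

### B. Steering redundant joints through the task

Pseudoinverse control is not repeatable when the associated distribution is not involutive [8]. De Luca and Oriolo [9] studied the use of this effect to reconfigure a robot by end-effector motion. This requires a bracket condition, which fails, for instance, for a linear task with constant weights. The cost of approximating a path by bracket motions diverges as the tolerance shrinks [10], and Theorem VI.3 is an elementary statement of this type. Fast vibration of the controlled coordinates gives another mechanism, which depends on the inertia of the particular system [11].

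### C. Nonlinear friction and convex geometry

It is known that a nonlinearity can let few inputs control many states. Reznik and Canny [12] move many parts by friction on one rigid plate. The closest result to ours is by Sontag and Sussmann [13]. They prove controllability of $\dot x=\tanh(Ax+Bu)$ when the rows of $B$ are nonzero and distinct up to sign. The analogous condition for a robot fails as soon as one joint does not move the tool point. Our law is homogeneous, works for every input matrix of rank at least two, and has a uniform and nearly optimal margin.

Our construction is related in spirit to Bohnenblust's spaces without nontrivial norm-one projections [14], and it uses random Fourier features [15]. Nazarov showed that a closed curve in $\mathbb R^n$ whose convex hull contains the unit ball has length $\Omega(n^{3/2})$; see [16]. Lemma VI.1 adapts his Gaussian argument from curves to spheres. The passage from the margin to trajectories uses the classical methods of relaxation and singular perturbation.

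## III. Background

### A. Guided fabrics

Let $\mathcal Q\subset\mathbb R^n$ be the open set of collision-free configurations. Let $\phi:\mathcal Q\to\mathbb R^d$ be a smooth task map with Jacobian $J$. A *reference* is a curve $\tilde x(t)$ in $\mathbb R^d$ with Lipschitz derivative. With $e=\tilde x-\phi(q)$, a *guided fabric* is the system

$$M(q,\dot q)\ddot q+f(q,\dot q)+\nabla U(q)+\lambda\nabla R(\dot q)=J(q)^Tu,\tag{1}$$

$$u=\mu\ddot e+b\dot e+\lambda k\,e.\tag{2}$$

Equation (2) is the force of a quadratic attractor in relative coordinates, after the dynamic pullback of [1]. The constants $\mu,b\ge0$ and $k>0$ are fixed. The gain $\lambda>0$ scales the stiffness and the damping force $\nabla R$.

The terms $M$, $f$ and $U$ collect all other components. We assume the following.

- $M$ is symmetric, with eigenvalues between two positive constants on each compact subset of $\mathcal Q\times\mathbb R^n$.
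- $f$ is continuous with $f(q,0)=0$, and $U$ is smooth.
- For prescribed $u$, and for prescribed $\tilde x$, solutions exist, are unique, and continue as long as the state stays in a compact set.

The fabric is *purely geometric* if $U$ is constant and $f$ is positively homogeneous of degree two in $\dot q$. This is the case when all avoidance components are energized geometries, as in the design procedure of [1].

### B. Finsler dampers

Let $H(p)$ be positively homogeneous of degree two, and smooth with positive definite Hessian for $p\ne0$. Its Legendre transform $R$ is a Finsler energy, and $\nabla R=(\nabla H)^{-1}$. We call this pair a *Finsler damper*. It is a *$\delta$-damper* if

$$\|\nabla^2H(p)-I\|\le\delta<1\qquad(p\neq0).\tag{3}$$

Then $p\mapsto\nabla H(p)-p$ is $\delta$-Lipschitz and vanishes at zero. The damping force is $\nabla R(v)=B(v)v$ with $B=\nabla^2R\succeq(1+\delta)^{-1}I$, so it dissipates energy as the theory of fabrics requires.

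In Section VI, $H$ may also depend smoothly on $q$, and $\nabla H$ still denotes the gradient in $p$. A damper is *linear* if $H=\frac12p^TB(q)^{-1}p$.

### C. Path following and quasi-static motion

A *path* is a $C^1$ curve $\gamma:[0,\ell]\to\mathcal Q$ with unit speed. A motion $q:[0,T]\to\mathcal Q$ *follows $\gamma$ within $\varepsilon$* if $|q(t)-\gamma(\vartheta(t))|\le\varepsilon$ for some continuous nondecreasing surjection $\vartheta:[0,T]\to[0,\ell]$.

Dropping $M$ and $f$ from (1) and rescaling time gives the *quasi-static model*

$$q'=X(q,w):=\nabla H\big(J(q)^Tw-\nabla U(q)\big),\tag{4}$$

where the task force $w$ is bounded and measurable.

### D. Probabilistic tools

We use Hoeffding's inequality, volume bounds for nets, and Gaussian tail bounds [17]. For a standard Gaussian vector $Z\in\mathbb R^j$,

$$\Pr(|Z|^2>2j)\le e^{-0.15j},\qquad \Pr(|Z|^2\le j/4)\le e^{-0.3j}.\tag{5}$$

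Šidák's inequality [18] states that centered jointly Gaussian variables satisfy $\Pr(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le t_i)$.

For $m\ge2$ we write

$$\kappa=\frac12+\frac1{m-1}.$$

## IV. Derivation of Complete Guidance

We first define a margin that measures how well task forces reach all joint directions. We then construct a damper with a large margin for every task. Finally, we turn the margin into motion, first in (4) and then in (1)–(2).

### A. The margin of a damper

**Definition IV.1.** The *margin* of $H$ on a subspace $E\subset\mathbb R^n$ is

$$\rho(H,E)=\min_{\xi\in\mathbb R^n,\,|\xi|=1}\ \max_{p\in E,\,|p|=1}\ \xi\cdot\nabla H(p).$$

A positive margin is the radius of the largest ball about the origin in the convex hull of the velocities produced by unit forces in $E$. For a robot, $E$ lies in the range of $J^T$. A linear damper has margin zero on every proper subspace.

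The difficulty is that $E$ varies with the robot, the task and the configuration. Hence we need a bound that holds for every $E$.

### B. A universal damper

**Theorem IV.2 (Universal damper).** *For each $m\ge2$ there is $c_m>0$ with the following property. For all $n\ge m$ and $0<\delta\le1/2$, there is an even $\delta$-damper $H$ on $\mathbb R^n$ such that*

$$\rho(H,E)\ge c_m\,\delta\,(n\log n)^{-\kappa}$$

*for every $m$-dimensional subspace $E$.*

*Proof.* Constants in this proof depend only on $m$. It suffices to treat large $n$, because restricting $H$ to a coordinate subspace preserves (3) and does not decrease margins.

**Step 0: Parameters.** Consider two compact sets.

- The triples $(P,\xi,\beta)$, where $P:\mathbb R^m\to\mathbb R^n$ is a linear isometry, $\xi$ is a unit vector with $|P^T\xi|\le3/4$, and $\beta\in\mathbb R^m$ has $|\beta|\le n^{15}$.
- The pairs $(p,\zeta)$ of unit vectors in $\mathbb R^n$.

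Choose $n^{-15}$-nets $\mathcal N_1$ and $\mathcal N_2$ in these sets, each with at most $\exp(C_0n\log n)$ elements. Put

$$S=\lceil(C_0+1)n\log n\rceil,\qquad N=C_1S^{1/(m-1)},\qquad K=n^{11}.$$

To choose $C_1$, first fix $D$ such that $\sum_{j\ge1}(2j+3)^me^{-j^2D^2/2}\le1/2$. Then take $C_1$ so large that there are unit vectors $y_1,\dots,y_S\in\mathbb R^m$ for which the $2S$ points $\pm y_i$ are $D/N$-separated. For large $n$ we have $1\le N\le n^2$.

For a standard Gaussian $\omega\in\mathbb R^m$, let

$$\Gamma_{ij}=\mathbb E\big[\sin(N\omega\cdot y_i)\sin(N\omega\cdot y_j)\big]=\tfrac12\Big(e^{-N^2|y_i-y_j|^2/2}-e^{-N^2|y_i+y_j|^2/2}\Big).$$

At most $(2j+3)^m$ of the $2S$ points lie within $(j+1)D/N$ of any one of them. By the choice of $D$ and Gershgorin's theorem,

$$\Gamma\succeq\tfrac14I.\tag{6}$$

For $\omega\in\mathbb R^n$ define

$$\chi_\omega(p)=|p|^2\cos\big(N\omega\cdot p/|p|\big).$$

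This function is even and homogeneous of degree two. For unit vectors $p$ and $\zeta$,

$$\nabla\chi_\omega(p)=2\cos(N\omega\cdot p)\,p-N\sin(N\omega\cdot p)\big(\omega-(\omega\cdot p)p\big),\tag{7}$$

$$|\partial_\zeta^{\,j}\chi_\omega(p)|\le CN^j\big(1+|\omega\cdot p|+|\omega\cdot\zeta|\big)^j,\qquad j\le3.\tag{8}$$

We will choose frequencies $\omega_l$ and amplitudes $a_l$ in

$$G=K^{-1/2}\sum_{l=1}^Ka_l\chi_{\omega_l}.$$

**Step 1: Frequencies.** For $(P,\xi,\beta)\in\mathcal N_1$, put $Y_i(\omega)=N^{-1}\xi\cdot\nabla\chi_\omega(Py_i)$. Let $\xi_\perp$ be the component of $\xi$ orthogonal to the range of $P$, so that $|\xi_\perp|^2\ge7/16$. By (7),

$$Y_i(\omega)=-(\xi_\perp\cdot\omega)\sin(N\omega\cdot Py_i)+\big(\text{a function of }P^T\omega\big).$$

For standard Gaussian $\omega$, the factor $\xi_\perp\cdot\omega$ is centered and independent of $P^T\omega$. The cross terms in $\mathbb E[YY^T]$ therefore vanish, and (6) gives

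$$\mathbb E[YY^T]\succeq|\xi_\perp|^2\,\Gamma\succeq\tfrac7{64}I.$$

Consider all products $Y_iY_j$ for triples in $\mathcal N_1$, and all functions $(1+|\omega\cdot p|+|\omega\cdot\zeta|)^4$ for pairs in $\mathcal N_2$. There are at most $e^{n^2}$ of them, and each is bounded by $C(1+|\omega|)^4$.

Draw $\omega_1,\dots,\omega_K$ as independent standard Gaussians. By (5), all satisfy $|\omega_l|^2\le2n$ with probability tending to one. Setting our functions to zero outside this ball bounds them by $Cn^2$ and changes their expectations by an exponentially small amount. By Hoeffding's inequality, each truncated empirical mean deviates from its expectation by more than $n^{-2}/2$ with probability at most $2\exp(-cKn^{-8})=2\exp(-cn^3)$.

We can thus fix frequencies with $|\omega_l|^2\le2n$ for which all empirical means are within $n^{-2}$ of their expectations. Since $Sn^{-2}\to0$, on the two nets we have

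$$\frac1K\sum_lY(\omega_l)Y(\omega_l)^T\succeq\frac1{16}I,\qquad\frac1K\sum_l\big(1+|\omega_l\cdot p|+|\omega_l\cdot\zeta|\big)^4\le C.\tag{9}$$

**Step 2: Amplitudes.** Draw the $a_l$ as independent standard Gaussians. For a triple in $\mathcal N_1$, the vector with entries

$$\beta\cdot y_i+N^{-1}\xi\cdot\nabla G(Py_i),\qquad i=1,\dots,S,$$

is Gaussian. By (9), its covariance is at least $I/16$, so its density is at most $(4/\sqrt{2\pi})^S$. It lies in the cube $[-\frac1{10},\frac1{10}]^S$ with probability at most $(0.8/\sqrt{2\pi})^S\le e^{-S}$. Moreover, $|\mathcal N_1|e^{-S}\to0$.

For a pair in $\mathcal N_2$, the variable $\partial_\zeta^2G(p)$ is a centered Gaussian with variance at most $CN^4$, by (8) and (9).

By union bounds, we can fix amplitudes with $|a_l|\le n$ such that

$$\max_i\big|\beta\cdot y_i+N^{-1}\xi\cdot\nabla G(Py_i)\big|>\tfrac1{10}\quad\text{on }\mathcal N_1,$$

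$$|\partial_\zeta^2G(p)|\le C_2N^2\sqrt{n\log n}\quad\text{on }\mathcal N_2.$$

**Step 3: Leaving the nets.** By (8), the derivatives of $G$ of order at most three are bounded on the unit sphere by $C\sqrt K\,n\,N^3n^{3/2}\le Cn^{14}$. Moving to a nearest net point therefore changes both quantities above by $O(1/n)$. Hence

$$\|\nabla^2G(p)\|\le2C_2N^2\sqrt{n\log n}\qquad(p\ne0),\tag{10}$$

$$\max_{|y|=1}\big|\beta\cdot y+N^{-1}\xi\cdot\nabla G(Py)\big|\ge\tfrac1{20}\tag{11}$$

for all triples of Step 0. Inequality (11) also holds when $|\beta|>n^{15}$, by taking $y=\beta/|\beta|$.

**Step 4: The damper.** Set

$$H(p)=\tfrac12|p|^2+\theta G(p),\qquad\theta=\frac{\delta}{2C_2N^2\sqrt{n\log n}}.$$

By (10), $H$ is a $\delta$-damper. Let $E$ be the range of an isometry $P$, and let $\xi$ be a unit vector.

If $|P^T\xi|>3/4$, let $p$ be the normalized projection of $\xi$ onto $E$. Then $\xi\cdot\nabla H(p)\ge3/4-\delta\ge1/4$.

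Otherwise, apply (11) with $\beta=P^T\xi/(\theta N)$. This gives a unit $p\in E$ with $|\xi\cdot\nabla H(p)|\ge\theta N/20$. As $\nabla H$ is odd, we can make the sign positive. Finally, $\theta N\ge c\,\delta\,(n\log n)^{-\kappa}$. ∎

### C. Quasi-static guidance

For the rest of this section and in Section V, $H$ is the damper of Theorem IV.2. We write $\rho=c_m\delta(n\log n)^{-\kappa}$, and decrease $c_m$ if necessary so that $\rho\le1$.

**Lemma IV.3.** *Let $\gamma$ be a path of length $\ell$ along which $\|J\|\le\sigma$, $|\nabla U|\le g$ with $g>0$, and the $m$-th singular value of $J$ is at least $\sigma_m>0$. For every $\varepsilon>0$ there is a force $w$ such that the solution of (4) from $\gamma(0)$ follows $\gamma$ within $\varepsilon$, and*

$$\int|Jq'|\le\frac{4\sigma\ell}\rho,\qquad|J^Tw|\le\frac{5g}\rho,\qquad|w|\le\frac{4g}{\rho\sigma_m}.$$

*The force can be chosen piecewise constant, or smooth and zero near both ends.*

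*Proof.* Put $A=4g/\rho$, $T=\ell/(2g)$ and $\bar\gamma(\tau)=\gamma(2g\tau)$. At a point of the path, let $E$ be spanned by $m$ leading right singular vectors of $J$. Each $p\in E$ with $|p|=A$ equals $J^Tw$ for some $|w|\le A/\sigma_m$.

The map $\nabla H$ is $\frac32$-Lipschitz. So for each unit $\xi$, one such $p$ satisfies

$$\xi\cdot\nabla H(p-\nabla U)\ge A\rho-\tfrac32g>2g.$$

The convex hull of these velocities therefore contains the ball of radius $2g$. In particular, $\bar\gamma'$ is a convex combination of $n+1$ of them.

Divide $[0,T]$ into intervals of length $h$. On each interval, take such a combination at the left endpoint, and apply its forces in turn for the corresponding fractions of $h$. Call the result $w_h$. By uniform continuity,

$$\sup_\tau\Big|\int_0^\tau\big(X(\bar\gamma,w_h)-\bar\gamma'\big)\Big|\to0\qquad(h\to0).$$

This remains true if each pulse is multiplied by a smooth cutoff with values in $[0,1]$, provided the cutoffs differ from one on a set of total measure at most $h$.

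Near the path, $X$ is Lipschitz in $q$, uniformly for bounded $w$. By Gronwall's inequality, the solutions exist on $[0,T]$ for small $h$ and converge uniformly to $\bar\gamma$. Consequently $|J^Tw_h|\le A+o(1)$, and

$$\int_0^T|Jq'|\le\tfrac32\sigma(A+g)T+o(1)\le\frac{15\,\sigma\ell}{4\rho}+o(1).$$

A small $h$ gives the claim. ∎

Refining the pulses improves the accuracy without increasing these bounds. Section VI-B shows that linear dampers cannot have this property.

### D. Guidance of the full fabric

**Theorem IV.4 (Complete guidance).** *Let $n\ge m\ge2$ and $0<\delta\le1/2$. Use the damper of Theorem IV.2, and put*

$$\Lambda=\frac6\rho=\frac{6}{c_m}\,\frac{(n\log n)^\kappa}{\delta}.$$

*Consider any guided fabric with $n$ joints, any path $\gamma$ of length $\ell$ along which $\operatorname{rank}J\ge m$, and any $\varepsilon>0$. Let $\|J\|\le\sigma$ and $|\nabla U|\le g$ along $\gamma$, with $g>0$.*

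*For every sufficiently large $\lambda$, there is a reference $\tilde x$ under which the robot, starting at rest at $\gamma(0)$, stays in $\mathcal Q$ and follows $\gamma$ within $\varepsilon$. Moreover,*

$$\operatorname{length}(\tilde x)\le\Lambda\sigma\ell,\qquad|J^Tu|\le\Lambda g.$$

*If the fabric is purely geometric, this holds for every $\lambda>0$.*

*Proof.* Take a smooth force $w$ on $[0,T]$ from Lemma IV.3 with tolerance $\varepsilon/2$. Let $q_*$ be its quasi-static motion, and put

$$v_*=q_*',\qquad p_*=J(q_*)^Tw-\nabla U(q_*)=\nabla R(v_*).$$

The function $p_*$ is $C^1$.

We introduce a small speed $s$. In the general case, $s=1/\lambda$ and $\lambda\to\infty$. In the purely geometric case, $\lambda$ is fixed and $s\to0$. In both cases $\eta=s/\lambda\to0$.

Prescribe the offset $e(t)=s\,w(st)/k$, define $u$ by (2), and let $q$ solve (1) from rest. Set

$$\tilde x=\phi(q)+e.\tag{12}$$

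By uniqueness, $q$ is also the response of (1)–(2) to this reference.

Write $\tau=st$ and $\dot q=sv$, with primes denoting derivatives in $\tau$. Then $u=\lambda s\,(w+o(1))$ uniformly. Dividing (1) by $\lambda s$ gives

$$q'=v,\qquad\eta Mv'+\nabla R(v)=J(q)^Tw-\nabla U(q)+o(1).\tag{13}$$

The error is uniform for $(q,v)$ in compact sets. In the general case, this is because $\lambda s=1$ and $f(q,sv)\to0$. In the purely geometric case, $\nabla U=0$ and $f(q,sv)/(\lambda s)=\eta f(q,v)$.

Define

$$V=R(v)+H(p_*)-p_*\cdot v,\qquad z=\nabla R(v)-p_*.$$

By (3), the quantities $V$, $|z|^2$ and $|v-v_*|^2$ are comparable. Consider the solution as long as $q$ stays in a fixed compact neighborhood of the image of $q_*$ in $\mathcal Q$, and $V\le V(0)+1$. The constants below may depend on all data except $s$ and $\eta$.

Equation (13) gives $\eta v'=M^{-1}\big(-z+O(|q-q_*|)+o(1)\big)$. Also $V'=z\cdot v'-p_*'\cdot(v-v_*)$. By Young's inequality,

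$$\eta V'\le-cV+C|q-q_*|^2+o(1).\tag{14}$$

Since $(|q-q_*|^2)'\le\frac c2V+C|q-q_*|^2$, the function $W=\eta V+|q-q_*|^2$ satisfies

$$W'\le-\tfrac c2V+CW+o(1),\qquad W(0)=O(\eta).$$

Gronwall's inequality yields $\sup W\to0$ and $\int V\to0$. Inserting this into (14) gives $V\le V(0)+o(1)$. For small $s$, neither restriction on the solution is reached, so it exists on all of $[0,T]$.

We have shown that $q\to q_*$ uniformly and $v\to v_*$ in $L^2$. Thus $q$ follows $\gamma$ within $\varepsilon$ for small $s$. By (12),

$$\operatorname{length}(\tilde x)\le\int_0^T|J(q)v|\,d\tau+\frac sk\int_0^T|w'|\,d\tau\le\frac{4\sigma\ell}\rho+o(1).$$

Finally, $\lambda s\le1$ for small $s$, so $|J^Tu|\le5g/\rho+o(1)$. ∎

The start may be any local minimum, and the end may be any configuration connected to it by such a path. The speeds of the robot and of the reference are $O(s)$. The required gain and the duration depend on the fabric, the path and $\varepsilon$, whereas $\Lambda$ does not. With $m=2$, the theorem also covers paths through singularities at which a position task loses one rank.

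### E. Construction procedure

The proofs give the following procedure.

1. Choose $H$ once for the given $n$, $m$ and $\delta$. It has polynomially many terms. The damping force $p=\nabla R(v)$ is the fixed point of the contraction $p\mapsto v-(\nabla H(p)-p)$.
2. At closely spaced points of the joint path, write the tangent as a convex combination of attainable velocities.
3. Concatenate and smooth the corresponding task forces.
4. Play them slowly as offsets of the reference from the current task position, as in (12).

## V. Extensions

### A. Non-holonomic constraints

Suppose that $\dot q=J_{\rm nh}(q)v$ with $J_{\rm nh}$ smooth. Here $v\in\mathbb R^n$ collects the wheel and joint velocities, and $q$ may have more than $n$ coordinates. We project forces by virtual work, rather than by the least-squares rule of [1], and replace (1) with

$$M\dot v+f+J_{\rm nh}^T\nabla U+\lambda\nabla R(v)=(JJ_{\rm nh})^Tu.$$

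The assumptions of Section III-A are kept. A path on $[0,\ell]$ is *admissible* if $\gamma'=J_{\rm nh}(\gamma)\nu$ for a continuous unit vector $\nu$.

**Corollary V.1.** *Theorem IV.4 holds for admissible paths, with $JJ_{\rm nh}$ in place of $J$ and $J_{\rm nh}^T\nabla U$ in place of $\nabla U$.*

*Proof.* In Lemma IV.3, take $X=J_{\rm nh}\nabla H\big(J_{\rm nh}^T(J^Tw-\nabla U)\big)$ and decompose $2g\nu$ instead of $\bar\gamma'$. In Theorem IV.4, replace $q'=v$ by $q'=J_{\rm nh}(q)v$. The estimate for $W$ needs only $|(q-q_*)'|\le C(|v-v_*|+|q-q_*|)$, which still holds. ∎

### B. Guidance without a plan

**Corollary V.2.** *Let $\mathcal Q$ be bounded and connected. Let $J$ be bounded and of rank at least $m$ on $\mathcal Q$, and let $U$ and $|\nabla U|$ tend to infinity at $\partial\mathcal Q$. For each $q_g\in\mathcal Q$ there is $A_0$ such that the following holds for $A>A_0$.*

*Drive (4) by constant pulses whose values are uniform in $\{|w|\le A\}$ and whose durations are standard exponential, all independent. Then, from every initial configuration, the motion almost surely enters every neighborhood of $q_g$.*

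*Proof.* Choose a connected open set $O$, with compact closure in $\mathcal Q$, that contains $q_g$ and all critical points of $U$. Lemma IV.3 gives $A_0$ such that any neighborhood of $q_g$ can be reached from any point of $O$ by finitely many pulses with $|w|\le A_0$. From any other point, the pulse $w=0$ leads into $O$, because $U$ decreases strictly away from its critical points.

For $|w|\le A$, we have

$$U'\le-\tfrac12|\nabla U|^2+\tfrac32A\|J\|\,|\nabla U|,$$

which is negative near $\partial\mathcal Q$. The motion therefore stays in a compact sublevel set.

Fix an open neighborhood of $q_g$. A successful pulse sequence stays successful under small changes of the initial point, the values and the durations. By compactness, there are $j$ and $\pi_0>0$ such that, from every point of the sublevel set, the next $j$ pulses succeed with probability at least $\pi_0$. The probability of no success within $ij$ pulses is at most $(1-\pi_0)^i$. Apply this to a countable neighborhood basis. ∎

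## VI. Limits of Slow Guidance

All results in this section concern the quasi-static model (4). The task has values in $\mathbb R^m$, and $J$ has rank $m<n$ on the region considered. The damper may depend on $q$ and may be tailored to the robot.

### A. Finsler dampers

**Lemma VI.1.** *Let $m\ge2$, and let $F$ be a $\delta$-Lipschitz map from the unit sphere of $\mathbb R^m$ to $\mathbb R^D$ with $|F|\le\delta$. Then some unit vector $\xi$ satisfies $\sup|\xi\cdot F|\le C_m\delta D^{-\kappa}$.*

*Proof.* Choose $2^{-i}$-nets $T_i$ of the sphere with $|T_i|\le C_32^{i(m-1)}$ for $i\ge0$. If $D<2C_3$, the claim follows from $|F|\le\delta$. Otherwise, let $i_0$ be the largest integer with $C_32^{i_0(m-1)}\le D/2$. Then $2^{-i_0}\le CD^{-1/(m-1)}$.

Let $Z$ be a standard Gaussian vector in the orthogonal complement of $F(T_{i_0})$, which has dimension at least $D/2$. For $j\ge1$, link each point of $T_{i_0+j}$ to a nearest point of $T_{i_0+j-1}$. There are at most $D2^{j(m-1)}$ links at level $j$. The increment $\Delta$ of $F$ along each has norm at most $\delta2^{1-i_0-j}$.

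For a large constant $t=t(m)$, Šidák's inequality shows that $|Z\cdot\Delta|\le t\sqrt j\,|\Delta|$ holds for all links at all levels with probability at least

$$\prod_{j\ge1}\big(1-2e^{-t^2j/2}\big)^{D2^{j(m-1)}}\ge e^{-D/10}.$$

By (5), $\Pr(|Z|^2\le D/8)\le e^{-0.15D}$. Hence some $Z$ satisfies all link bounds and has $|Z|^2>D/8$. Summing along chains of links and using the continuity of $F$ gives

$$\sup|Z\cdot F|\le\sum_{j\ge1}t\sqrt j\,\delta\,2^{1-i_0-j}\le C\delta D^{-1/(m-1)}.$$

Take $\xi=Z/|Z|$. ∎

**Theorem VI.2.** *Let $2\le m<n$ and $0<\delta<1$, and put*

$$\Lambda_-=\frac{1-\delta}{2C_m\delta}\,(n-m)^\kappa.$$

*For every $\delta$-damper and every configuration $q_0$, there are a unit vector $\xi$ and a ball about $q_0$ in which all solutions of (4) have the following properties.*

1. *If $U=0$, the task path has length at least $\Lambda_-\sigma_m\,|\xi\cdot(q(T)-q(0))|$. Here $\sigma_m$ is a lower bound for the singular values of $J$ on the ball.*
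2. *If $U=g\,\xi\cdot q$ with $g>0$, then $\xi\cdot q$ decreases whenever $|J^Tw|<\Lambda_-g$.*

*Proof.* Let $E(q)$ be the range of $J(q)^T$. On the unit sphere of $E(q_0)$, let $F(p)$ be the projection of $\nabla H(p)-p$ onto $E(q_0)^\perp$. Lemma VI.1 applies with $D=n-m$ and gives a unit vector $\xi\perp E(q_0)$. By continuity, for $q$ near $q_0$ and $p\in E(q)$,

$$|\xi\cdot\nabla H(p)|\le2C_m\delta(n-m)^{-\kappa}|p|=(1-\delta)|p|/\Lambda_-.\tag{15}$$

Let $p=J^Tw$. If $U=0$, then $p\cdot q'\ge(1-\delta)|p|^2$. The projection of $q'$ onto $E(q)$ thus has norm at least $(1-\delta)|p|$, and

$$|Jq'|\ge\sigma_m(1-\delta)|p|\ge\sigma_m\Lambda_-|\xi\cdot q'|.$$

Integration proves the first claim. For the second, (3) gives $\xi\cdot\nabla H(p-g\xi)\le\xi\cdot\nabla H(p)-(1-\delta)g$. This is negative by (15). ∎

For fixed $m$ and $\delta\le1/2$, the ratio $\Lambda/\Lambda_-$ is $O((\log n)^\kappa)$. Knowing the robot in advance can therefore improve the worst-case overhead only by a logarithmic factor and by the conditioning of $J$.

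### B. Linear dampers

**Theorem VI.3.** *Consider any linear damper. Let $r=2$ if $n>m(m+1)/2$, and $r=1$ otherwise. Every nonempty open set contains a segment $\gamma$ for which there is $c>0$ such that, for small $\varepsilon$, all solutions of (4) that follow $\gamma$ within $\varepsilon$ have the following properties.*

1. *If $U=0$, the task path has length at least $c\,\varepsilon^{-r}$.*
2. *For a suitable linear potential $U$, independent of $\varepsilon$, we have $\sup|J^Tw|\ge c\,\varepsilon^{-r}$.*

*Proof.* Let $\mathcal D$ be the distribution spanned by the columns $X_1,\dots,X_m$ of $B^{-1}J^T$. On a small open set, choose a nowhere vanishing one-form $\alpha_1$ that annihilates $\mathcal D$.

If $r=2$, we also require $\alpha_1$ to annihilate all brackets $[X_i,X_j]$. This is possible because the fields and their brackets span at most $m(m+1)/2<n$ dimensions, and their rank is constant on some open subset.

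After shrinking the set and rescaling $\alpha_1$, we have $\alpha_1(\xi)=1$ for a constant unit vector $\xi$. Let $\gamma$ be a short segment of length $\ell$ in direction $\xi$. We work on a slight extension of it, in coordinates $q=\gamma(t)+\zeta$ with $\zeta\perp\xi$.

If $r=1$, put $\alpha=\alpha_1$. If $r=2$, complete $\alpha_1$ to a frame $\alpha_1,\dots,\alpha_{n-m}$ of the annihilator of $\mathcal D$, with $\alpha_i(\xi)=0$ for $i>1$. As $d\alpha_1$ vanishes on $\mathcal D\times\mathcal D$, we can write

$$d\alpha_1=\sum_i\alpha_i\wedge\varpi_i.$$

By moving the $\alpha_1$-components of the forms $\varpi_i$ into the first term, we may assume that $\varpi_i(\xi)=0$ for all $i$. The functions $h_i(t,\zeta)=\varpi_i|_{\gamma(t)}(\zeta)$ vanish on $\gamma$ and satisfy $dh_i=\varpi_i$ there. Thus $\alpha=\alpha_1+\sum_ih_i\alpha_i$ annihilates $\mathcal D$, and $d\alpha=0$ at all points of $\gamma$.

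In both cases $|d\alpha|=O(|\zeta|^{r-1})$. Define

$$\Phi(t,\zeta)=t+\int_0^1\alpha|_{\gamma(t)+a\zeta}(\zeta)\,da.$$

The homotopy formula of the Poincaré lemma gives $|d\Phi-\alpha|=O(|\zeta|^r)$. Along a motion that follows $\gamma$ within $\varepsilon$, the function $\Phi$ increases by $\ell-O(\varepsilon)\ge\ell/2$.

If $U=0$, then $\alpha(q')=0$, so $\ell/2\le C\varepsilon^r\int|q'|$. Since $J$ is injective on $\mathcal D$, the first claim follows.

For the second, take $\nabla U=B(\gamma(0))\xi$. For a short segment, $\alpha(B^{-1}\nabla U)\ge1/2$ near $\gamma$. Hence

$$\Phi(q)'\le-\tfrac12+C\varepsilon^r\big(1+|J^Tw|\big).$$

The left side must be positive at some time, which proves the claim. ∎

For a three-dimensional task, $r=2$ as soon as $n\ge7$. This includes position guidance of the seven-joint arm used in [1].

### C. One task coordinate

**Proposition VI.4.** *Let $m=1<n$ and $U=0$. For every Finsler damper, every nonempty open set contains a segment that no solution of (4) follows within a sufficiently small tolerance.*

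*Proof.* Every velocity is a nonnegative multiple of one of the two nonzero vectors $v_\pm=\nabla H(\pm\nabla\phi)$. If they are linearly independent at some point, there is $\xi$ with $\xi\cdot v_\pm<0$ near that point. A short segment in direction $\xi$ then cannot be followed.

Otherwise, they span one smooth line field. In a flow box, this field has a first integral with nonzero differential. A segment along which that integral increases cannot be followed. ∎

## VII. Conclusion

One nearly isotropic Finsler damper lets two independent task coordinates guide all joints of a fabric along any collision-free path. This holds in static environments, for slow motion, and for large gains unless the fabric is purely geometric. For a three-dimensional workspace and fixed $\delta$, the overhead is $O(n\log n)$ at every tolerance. In the quasi-static model, and up to the conditioning of the Jacobian, no such damper does better than order $n$. In the same model, linear dampers on redundant robots have an overhead that diverges as the tolerance shrinks.

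We have not optimized the constants or the number of terms in the damper, and we report no experiments. It remains open whether the logarithm is necessary for a universal damper, and whether inertial effects at higher speed can beat the quasi-static lower bounds.

## References

[1] M. Spahn, M. Wisse and J. Alonso-Mora, "Dynamic optimization fabrics for motion generation," *IEEE Trans. Robotics*, 2023. arXiv:2205.08454.

[2] N. Ratliff, K. Van Wyk, M. Xie, A. Li and M. A. Rana, "Optimization fabrics," arXiv:2008.02399, 2020.

[3] K. Van Wyk et al., "Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior," *IEEE Robotics and Automation Letters*, 2022.

[4] N. Ratliff and K. Van Wyk, "Fabrics: A foundationally stable medium for encoding prior experience," arXiv:2309.07368, 2023.

[5] T. G. W. Lum et al., "DextrAH-G: Pixels-to-action dexterous arm-hand grasping with geometric fabrics," *Conf. on Robot Learning*, 2024.

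[6] E. Páll and O. Brock, "Motion generation with environmental constraints," arXiv:2607.25053, 2026.

[7] A. Rath and A. Thomas, "Complete motion planning using workspace-fibered decomposition for nR-planar manipulator," arXiv:2608.01172, 2026.

[8] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Automatic Control*, 1988.

[9] A. De Luca and G. Oriolo, "Nonholonomic behavior in redundant robots under kinematic control," *IEEE Trans. Robotics and Automation*, 1997.

[10] F. Jean, "Complexity of nonholonomic motion planning," *Int. J. Control*, 2001.

[11] A. Bressan and F. Rampazzo, "Moving constraints as stabilizing controls in classical mechanics," *Arch. Rational Mech. Anal.*, 2010.

[12] D. Reznik and J. Canny, "A flat rigid plate is a universal planar manipulator," *IEEE Int. Conf. Robotics and Automation*, 1998.

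[13] E. Sontag and H. Sussmann, "Complete controllability of continuous-time recurrent neural networks," *Systems & Control Letters*, 1997.

[14] F. Bohnenblust, "Subspaces of $l_{p,n}$ spaces," *Amer. J. Math.*, 1941.

[15] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *Advances in Neural Information Processing Systems*, 2007.

[16] M. Ghomi and J. Wenk, "Shortest closed curve to contain a sphere in its convex hull," *Bull. London Math. Soc.*, 2024.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.
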